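\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\defn}{\triangleq}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\aj}{\alpha_{\mathsf{joint}}}
\newcommand{\as}{\alpha_{\mathsf{stop}}}
\newcommand{\Beff}{B_{\mathsf{eff}}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{The Information Cost of Joint Coverage over Measurement Rounds, with Applications to Imaging Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-round acquisition, measurements are collected until a prediction interval for an unknown target is short enough.
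Wen, Ahmad, and Schniter protect the accepted interval by counting each round as a separate target and calibrating all rounds jointly at a minimax level.
Since the rounds all concern the same quantity, we ask how many targets they are really worth.
The answer is governed by the mutual information $I$ between the target and the added measurements.
For one-sided posterior bounds with miscoverage $\beta$ per round, we prove that the joint miscoverage $\alpha$ over any number of rounds obeys $\kl(\alpha\|\beta)\le I$, and that this is exactly sharp.
For $L$ tasks and $B$ rounds, the worst-case minimax miscoverage is of order $\alpha/(L\min\{B,e^{I/\alpha}\})$.
For arbitrary rectangular predictors, we bound the joint miscoverage by the miscoverage of the worst stopping rule, with a trade-off that is tight up to an absolute constant.
No such bound exists for ellipsoids.
Finally, for linear inverse problems with Gaussian noise and a log-concave prior, the exponential dependence on $I$ improves to a quadratic one, in every dimension.
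\end{abstract}

\section{Introduction}

In imaging inverse problems such as accelerated magnetic resonance imaging (MRI), measurements are expensive, and the image is often wanted only for a target that is computed from it.
It is then natural to measure in rounds and to stop once the target is known well enough \citep{Wen24}.
But intervals that are calibrated separately for each round can undercover at the round that is accepted.

\citet{Wen25} repair this with multi-target conformal prediction.
They view $B$ rounds and $L$ tasks as $K=BL$ targets, require all $K$ intervals to cover simultaneously with probability $1-\alpha$, and minimize the largest single-target coverage.
For $K$ unrelated targets, this can push the miscoverage of each interval down to $\alpha/K$.
If rounds behaved the same way, then checking after every k-space line would be far more costly than checking five times, even though the same data are eventually collected.

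Rounds, however, are not unrelated targets.
They are successive opinions about one quantity.
We thus ask: \emph{when the total information about the target is fixed, how much can joint coverage over the rounds cost?}
We find that the cost stays bounded however finely the acquisition is divided, and we determine its worst case.
Our contributions are as follows:
\begin{enumerate}
\item For one-sided posterior bounds, we find the worst-case minimax level exactly (Theorem~\ref{thm:one}).
\item For two-sided intervals and $L$ tasks, we show that the effective number of targets is $L\min\{B,e^{I/\alpha}\}$ in the worst case, up to an absolute constant (Theorem~\ref{thm:box}).
\item For arbitrary predictors, we prove a converse to the reduction of \citet{Wen25}, and we characterize the region shapes for which a converse exists (Theorem~\ref{thm:stop}).
\item For log-concave posteriors that sharpen gradually, we show that the worst-case minimax miscoverage is of order $\alpha^2/(1+I)^2$. The guarantee extends to linear inverse problems with Gaussian noise and a log-concave prior (Theorem~\ref{thm:lc}).
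\end{enumerate}

\section{Background}

\subsection{Minimax multi-target conformal prediction}

Let $S_1,\dots,S_K$ be nonconformity scores with CDFs $F_{S_k}$.
\citet{Wen25} reduce their minimax design to the choice of one level,
\begin{equation}
\hat\lambda=\min\big\{\lambda:\ \Pr\{\max\nolimits_k F_{S_k}(S_k)\le\lambda\}\ge1-\alpha\big\}.
\label{eq:minimax}
\end{equation}
They give a split conformal method that has finite-sample joint coverage and, under a regularity condition, converges to $\hat\lambda$.
Related balanced constructions appear in \citet{Beran88} and \citet{Timans25}.
We call $\hat\beta\defn1-\hat\lambda$ the \emph{minimax miscoverage}.
Since $\alpha/K\le\hat\beta\le\alpha$ for continuous scores, the ratio $\alpha/\hat\beta$ serves as an effective number of targets.

\subsection{Multi-round measurement acquisition}

An \emph{acquisition} is a joint law for a target $Z\in\Real^L$ and cumulative measurements $Y^{[1]},\dots,Y^{[B]}$, which generate $\sigma$-fields $\mc F_1\subset\dots\subset\mc F_B$.
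We write $P_b$ for the posterior of $Z$ given $\mc F_b$.
At round $b$, a predictor reports a region $\mc C_b\subset\Real^L$ that is determined by $\mc F_b$.
(Random sets are always assumed to have measurable graphs, and any independent randomness used by the predictor is included in $Y^{[b]}$.)
Define
\begin{equation}
\aj\defn\Pr\{Z\notin\mc C_b\text{ for some }b\}
\quad\text{and}\quad
\as\defn\sup_T\Pr\{Z\notin\mc C_T\},
\end{equation}
where $T\in\{1,\dots,B\}$ ranges over stopping times.
The multi-round guarantee of \citet{Wen25} rests on the inequality $\as\le\aj$.

The information gained after the first round, in nats, is
\begin{equation}
I\defn I(Z;Y^{[B]}\mid Y^{[1]})=\E\KL(P_B\|P_1)=\sum_{b=2}^B\E\KL(P_b\|P_{b-1}),
\label{eq:chain}
\end{equation}
where the last equality is the chain rule.
Note that $I$ concerns the target and not the whole image, and that inserting intermediate rounds does not change it.
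We will use the divergences
\begin{equation}
\psi(x\|y)\defn x\log\frac xy-x+y
\quad\text{and}\quad
\kl(x\|y)\defn\psi(x\|y)+\psi(1-x\|1-y),
\end{equation}
with $\psi(0\|y)=y$.
Both are nonnegative and jointly convex, and $\kl$ is the usual binary relative entropy.

\subsection{Existing results on repeated looks}

For Gaussian observations, a common nominal level at every look is the design of \citet{Pocock77}, and time-uniform bounds are available under sub-Gaussian and related conditions \citep{Howard21}.
The prior-to-posterior ratio gives jointly valid regions without such conditions \citep{Robbins70,WSR20}.
But those regions do not have a common coverage level, so they do not describe the solution of \eqref{eq:minimax}.
For a fixed parameter, validity at all stopping times is equivalent to joint validity \citep{Howard21}, because a stopping rule may depend on the parameter.
Here the target is random and hidden from the stopping rule, and the equivalence fails.

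In conformal prediction, \citet{Li26} calibrate sets that are valid at any stage of an acquisition and optimize how the error budget is spread over stages, while \citet{Yang26} control the probability of stopping too early.
These works provide calibration procedures.
We are not aware of earlier distribution-free bounds on $\hat\beta$, or on $\aj$ in terms of $\as$, that are free of the number of rounds.

Our arguments draw on several known ideas.
The proof of Theorem~\ref{thm:one} is an entropic analog of the bound of \citet{Dubins88} on the expected maximum of a martingale, and Lemma~\ref{lem:env} is in the spirit of the pathwise Doob inequalities of \citet{Acciaio13}.
The logarithm in Theorem~\ref{thm:stop} has the same origin as the one in the prophet inequality of \citet{Hill83}.
Bounds of the form ``$\kl\le$ information'' are familiar in learning theory \citep{Seeger02,Bassily18}.
There, the bad event is rare when the two variables are made independent.
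That reasoning does not apply directly here, since a posterior interval will often miss an independently drawn target.

\section{The information cost of joint coverage}

We first study the minimax method when the posterior is known exactly and has continuous marginal CDFs $F_{b,l}$ for tasks $l=1,\dots,L$.
We use the posterior-rank scores \citep{Chernozhukov21}
\begin{equation}
S_{b,l}=F_{b,l}(Z_l)\quad\text{(one-sided)}
\qquad\text{or}\qquad
S_{b,l}=|2F_{b,l}(Z_l)-1|\quad\text{(two-sided)}.
\label{eq:scores}
\end{equation}
These are uniform on $[0,1]$.
Thresholding them at $1-\beta$ gives upper bounds or equal-tailed intervals with posterior miscoverage $\beta$.
We write $\aj(\beta)$ for the resulting joint miscoverage.
It is continuous and non-decreasing in $\beta$, so $\aj(\hat\beta)=\alpha$.

When $L=1$, every stopping rule has miscoverage exactly $\beta$, so $\beta=\alpha$ would already protect the accepted interval.
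The ratio $\alpha/\hat\beta$ is therefore precisely the conservatism added by joint calibration.
In Section~\ref{sec:any} we drop the assumption of an exact posterior.

\subsection{One-sided bounds}\label{sec:one}

Let $L=1$, so that $\mc C_b=(-\infty,q_b]$.
Let $A_b$ be the set of values excluded in at least one of the first $b$ rounds, and define
\[
V_b\defn P_b(A_b)\quad\text{and}\quad M_b\defn P_b(A_{b-1}).
\]
Because $A_b$ is the larger of the two half-lines $A_{b-1}$ and $(q_b,\infty)$, we have
\begin{equation}
V_1=\beta,\qquad \E[M_b\mid\mc F_{b-1}]=V_{b-1},\qquad V_b=\max\{M_b,\beta\},\qquad \E V_B=\aj(\beta).
\label{eq:reflect}
\end{equation}
Thus the posterior probability of a past miss behaves like a martingale reflected at $\beta$.

Reflection can only decrease the function $\kl(\cdot\|\beta)$.
Also, $\kl(M_b\|\beta)-\kl(M_b\|V_{b-1})$ is an affine function of $M_b$ that equals $\kl(V_{b-1}\|\beta)$ at $M_b=V_{b-1}$.
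(If $V_{b-1}=1$, then $M_b=1$ almost surely.)
Hence
\begin{align}
\E\kl(V_b\|\beta)\le\E\kl(M_b\|\beta)
&=\E\kl(V_{b-1}\|\beta)+\E\kl(M_b\|V_{b-1})\nonumber\\
&\le\E\kl(V_{b-1}\|\beta)+\E\KL(P_b\|P_{b-1}),
\end{align}
where the last step is the data-processing inequality for the set $A_{b-1}$.
Summing over $b$ and using \eqref{eq:chain} gives $\E\kl(V_B\|\beta)\le I$.
Jensen's inequality now proves the first part of the following theorem.

\begin{theorem}\label{thm:one}
Let $L=1$ and use the one-sided score. For every acquisition and every $\beta\in(0,1)$,
\begin{equation}
\kl\big(\aj(\beta)\,\big\|\,\beta\big)\le I .
\label{eq:main}
\end{equation}
Moreover, for every $\alpha\in(0,1)$ and $I_0\ge0$, the infimum of $\hat\beta$ over all acquisitions with $I\le I_0$ and any number of rounds is the unique $\beta_0\in(0,\alpha]$ that solves $\kl(\alpha\|\beta_0)=I_0$.
\end{theorem}

See Appendix~\ref{app:alarm} for the second part.
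As a by-product, \eqref{eq:reflect} gives $1-V_b\ge(1-\beta)(1-M_b)$ and so $\aj(\beta)\le1-(1-\beta)^B$.
The independence-based correction of \citet{Messoudi20} is therefore always valid in this setting, although the rounds are dependent.

\subsection{Intervals and multiple tasks}

With $L$ two-sided intervals, one could apply Theorem~\ref{thm:one} to each of the $2L$ endpoints, but this would charge for the same information $2L$ times.
To charge only once, we compare the final posterior with the lower envelope of all the posteriors.

\begin{lemma}\label{lem:env}
For any acquisition with $I<\infty$, there is an $\mc F_B$-measurable random measure $\nu$ with $\nu\le P_b$ for all $b$, almost surely, such that every random set $A$ determined by $\mc F_B$ obeys
\begin{gather}
\E\,\psi\big(P_B(A)\,\big\|\,\nu(A)\big)\le I,\label{eq:env}\\
\Pr\{Z\in A\}\le\Pr\Big\{\frac{dP_B}{dP_1}(Z)>M\Big\}+\sqrt{2M\,\E\nu(A)}\quad\text{for all }M>0.\label{eq:env2}
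\end{gather}
\end{lemma}

See Appendix~\ref{app:env} for a proof.
Now let $A$ be the set of all excluded values.
It is a union of $2L$ half-spaces, one for the most restrictive position of each endpoint.
Each half-space had posterior mass $\beta/2$ in the round that produced it, and so
\begin{equation}
\nu(A)\le L\beta,
\label{eq:nubox}
\end{equation}
regardless of $B$.
This leads to the following result.

\begin{theorem}\label{thm:box}
Use the two-sided scores for $L$ tasks. For every acquisition and every $\beta\in(0,1)$, either $\aj(\beta)\le L\beta$ or
\begin{equation}
\psi\big(\aj(\beta)\,\big\|\,L\beta\big)\le I.
\label{eq:box}
\end{equation}
Moreover, let $\alpha\in(0,1/2]$, $I_0\ge0$, and $\Beff\defn\min\{B,e^{I_0/\alpha}\}$.
Over all acquisitions with $B$ rounds and $I\le I_0$,
\begin{equation}
\frac1e\,\frac{\alpha}{L\Beff}\ \le\ \inf\hat\beta\ \le\ 4e\,\frac{\alpha}{L\Beff}.
\label{eq:beff}
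\end{equation}
\end{theorem}

See Appendix~\ref{app:alarm} for a proof.
The factor $1/\alpha$ in the exponent arises because the information can be concentrated on the outcomes that are missed.
When this is ruled out by a bound $dP_B/dP_1\le M$, then \eqref{eq:env2} and \eqref{eq:nubox} give the milder cost
\begin{equation}
\hat\beta\ge\frac{\alpha^2}{2LM}.
\label{eq:sqrt}
\end{equation}

\subsection{Arbitrary predictors}\label{sec:any}

We now allow any regions $\mc C_b$.
This includes conformal intervals built from an inaccurate posterior sampler, after conditioning on the tuning and calibration data.
The only property that we need concerns the shape of the regions.

\begin{definition}[Breadth]
The breadth of a family of Borel sets is the least $s\ge1$ such that the intersection of any finite collection of its members equals the intersection of at most $s$ members of that collection.
It is infinite if there is no such $s$.
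\end{definition}

This notion comes from lattice theory and is closely related to the star number of \citet{Hanneke15}.
Upper bounds have breadth $1$, and axis-aligned rectangles in $\Real^L$, possibly unbounded, have breadth $2L$.
Balls and ellipsoids have infinite breadth when $L\ge2$: given any number of points on a circle, each one is excluded by some ball that contains all the others.

\begin{theorem}\label{thm:stop}
\begin{enumerate}
\item[(a)] If all regions belong to a family of breadth $s<\infty$ and $\aj=\alpha>0$, then
\begin{equation}
\as\ \ge\ \frac14\,\frac{\alpha\,e^{-I/\alpha}}{s\log(e^2/\alpha)} .
\label{eq:stop}
\end{equation}
\item[(b)] For all $L\ge1$, $\alpha\in(0,e^{-2}]$, and $I_0\ge2\alpha$, there are an acquisition with $I\le I_0$ and rectangles (so that $s=2L$) for which $\aj=\alpha$ and
\[
\as\ \le\ 22\,\frac{\alpha\,e^{-I_0/\alpha}}{s\log(e^2/\alpha)} .
\]
\item[(c)] For any family of infinite breadth, there are acquisitions with $I=0$ and regions from that family for which $\aj=1$ and $\as$ is arbitrarily small.
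\end{enumerate}
\end{theorem}

See Appendix~\ref{app:stop} for a proof.
In words, when the information is bounded, vanishing miscoverage under all stopping rules forces vanishing joint miscoverage if and only if the breadth is finite.
\citet{Wen25} prefer rectangles for their interpretability.
Theorem~\ref{thm:stop} gives a statistical reason to prefer them in the multi-round setting.

\section{Applications to linear inverse problems}

The extremal acquisitions above produce multi-modal posteriors.
Many imaging models instead have log-concave posteriors, for example those that combine Gaussian noise with a proper $\ell_1$-wavelet or total-variation prior.
In this section we take $L=1$, use the two-sided score, and write $\sigma_b$ for the posterior standard deviation.
We consider two models.
\begin{enumerate}
\item[(G)] \emph{Gradual acquisition.} Every $P_b$ has a log-concave density, and $\sigma_b\ge\sigma_{b-1}/16$ for all $b\ge2$.
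\item[(N)] \emph{Gaussian noise.} The image $X\in\Real^N$ has a log-concave density, and $Z$ is a nonzero linear functional of $X$, such as a regional average. Round $b$ adds the measurement $H_bX+W_b$, where $W_b$ is independent standard Gaussian noise and the matrix $H_b$ may depend on earlier measurements.
\end{enumerate}
Model (N) places no limit on how informative a single round can be.

\begin{theorem}\label{thm:lc}
There is an absolute constant $C$ such that, under either (G) or (N), every $\beta\in(0,1)$ obeys
\begin{equation}
\aj(\beta)\le C(1+I)\sqrt\beta,
\qquad\text{and hence}\qquad
\hat\beta\ge\frac{\alpha^2}{C^2(1+I)^2}.
\label{eq:lc}
\end{equation}
Conversely, for all $I_0\ge1$ and $\beta\in(0,1)$, some acquisition of type (G) with $I\le I_0$ has
\[
\aj(\beta)\ge\tfrac15\min\big\{1,\ (1+I_0)\sqrt\beta/48\big\}.
\]
\end{theorem}

See Appendix~\ref{app:lc} for a proof.
For $\alpha<1/5$ and $I_0\ge1$, the worst-case $\hat\beta$ under (G) is thus of order $\alpha^2/(1+I_0)^2$.
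The theorem also controls the interval length, which is what triggers stopping.

\begin{corollary}
Under (G) or (N), in every round, the minimax interval is at most
\[
2+\frac{2\log\big(C(1+I)\big)}{\log(1/\alpha)}
\]
times as long as the equal-tailed posterior interval with miscoverage $\alpha$.
\end{corollary}

\begin{proof}
Let $m$ be the posterior median, and let $q(\beta)$ be the upper endpoint at miscoverage $\beta$.
The survival function of a log-concave density is log-concave, so $-\log(2P_b((z,\infty)))$ is convex in $z$.
It vanishes at $m$ and equals $\log(1/\beta)$ at $q(\beta)$.
Since $\hat\beta\le\alpha$, it follows that
\[
q(\hat\beta)-m\le\frac{\log(1/\hat\beta)}{\log(1/\alpha)}\,\big(q(\alpha)-m\big).
\]
The lower endpoint is treated in the same way. Now apply \eqref{eq:lc}.
\end{proof}

This factor does not involve the image dimension or the number of rounds.
By the facts recalled in Appendix~\ref{app:lc}, $I\le\E\log(\sigma_1/\sigma_B)+\frac12\log(2\pi e)$, so the factor grows at most like an iterated logarithm of the gain in precision.

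\section{Numerical illustration}

Table~\ref{tab:kl} evaluates Theorem~\ref{thm:one} at $\alpha=0.1$.
It shows that little information is needed to make joint calibration very conservative.
For example, one bit ($I_0=\log2$) spread over many rounds can force $\hat\beta\approx3.8\times10^{-5}$, which is the Bonferroni level for about $2600$ targets.
The same bit delivered in a single added round leaves $\hat\beta\ge0.05$.
If instead the posterior density never exceeds four times its first-round value, then \eqref{eq:sqrt} shows that a two-sided interval for one task costs at most $80$ effective targets, for any number of rounds.

\begin{table}[ht]
\centering
\caption{Infimum of the information that can force a given minimax miscoverage (one-sided, $\alpha=0.1$).}
\label{tab:kl}
\begin{tabular}{lccccc}
\toprule
Minimax miscoverage $\hat\beta$ & $0.05$ & $0.02$ & $0.01$ & $10^{-3}$ & $10^{-6}$\\
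Effective number of targets $\alpha/\hat\beta$ & $2$ & $5$ & $10$ & $100$ & $10^5$\\
\midrule
Information $\kl(\alpha\|\hat\beta)$ in nats & $0.021$ & $0.084$ & $0.144$ & $0.367$ & $1.056$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We asked how many targets the rounds of an acquisition are worth.
For posterior intervals, the worst-case answer is of order $\min\{B,e^{I/\alpha}\}$ per task, and for one-sided bounds with unrestricted $B$ it is given exactly by $\kl(\alpha\|\hat\beta)=I$.
The same exponential governs the gap between joint coverage and coverage under all stopping rules for any rectangular predictor.
In the log-concave models (G) and (N), the dependence on $I$ is at most quadratic.

\subsubsection*{Limitations}
Theorems~\ref{thm:one}, \ref{thm:box}, and \ref{thm:lc} concern the population problem \eqref{eq:minimax} with the exact-posterior scores \eqref{eq:scores}.
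For other scores, including those in the experiments of \citet{Wen25}, only Theorem~\ref{thm:stop} applies.
All of our results need the target to be the same in every round, which excludes the quality of a reconstruction that changes between rounds.
With few rounds, the union bound will often be the better guarantee, and the constant in Theorem~\ref{thm:lc} is large.
Our matching example for that theorem is of type (G), and we do not know whether $\sqrt\beta$ can be improved under (N).

\subsubsection*{Broader impact statement}
These bounds may help in deciding how often to inspect an ongoing scan.
They do not replace calibration, because $I$ is defined by the true distribution, and an estimate of it from a learned sampler may be inaccurate.

\begin{thebibliography}{99}
\small
\bibitem[Acciaio et~al.(2013)]{Acciaio13} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.}, 2013.
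\bibitem[Bassily et~al.(2018)]{Bassily18} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff. Learners that use little information. \emph{ALT}, 2018.
\bibitem[Beran(1988)]{Beran88} R.~Beran. Balanced simultaneous confidence sets. \emph{J. Amer. Statist. Assoc.}, 1988.
\bibitem[Chernozhukov et~al.(2021)]{Chernozhukov21} V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu. Distributional conformal prediction. \emph{PNAS}, 2021.
\bibitem[Dubins and Schwarz(1988)]{Dubins88} L.~E. Dubins and G.~Schwarz. A sharp inequality for sub-martingales and stopping-times. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem[Eldan(2013)]{Eldan13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem[Hanneke and Yang(2015)]{Hanneke15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem[Hill and Kertz(1983)]{Hill83} T.~P. Hill and R.~P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Trans. Amer. Math. Soc.}, 1983.
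\bibitem[Howard et~al.(2021)]{Howard21} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 2021.
\bibitem[Li et~al.(2026)]{Li26} W.~Li, N.~Qiao, X.~Guo, and W.~Sun. COINS: Any-stage-valid and utility-oriented sequential conformal prediction. arXiv:2609.07112, 2026.
\bibitem[Lov\'asz and Vempala(2007)]{Lovasz07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem[Messoudi et~al.(2020)]{Messoudi20} S.~Messoudi, S.~Destercke, and S.~Rousseau. Conformal multi-target regression using neural networks. \emph{COPA}, 2020.
\bibitem[Pocock(1977)]{Pocock77} S.~J. Pocock. Group sequential methods in the design and analysis of clinical trials. \emph{Biometrika}, 1977.
\bibitem[Pr\'ekopa(1973)]{Prekopa73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 1973.
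\bibitem[Robbins(1970)]{Robbins70} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 1970.
\bibitem[Seeger(2002)]{Seeger02} M.~Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{JMLR}, 2002.
\bibitem[Timans et~al.(2025)]{Timans25} A.~Timans, C.-N. Straehle, K.~Sakmann, C.~A. Naesseth, and E.~Nalisnick. Max-rank: Efficient multiple testing for conformal prediction. \emph{AISTATS}, 2025.
\bibitem[Waudby-Smith and Ramdas(2020)]{WSR20} I.~Waudby-Smith and A.~Ramdas. Confidence sequences for sampling without replacement. \emph{NeurIPS}, 2020.
\bibitem[Wen et~al.(2024)]{Wen24} J.~Wen, R.~Ahmad, and P.~Schniter. Task-driven uncertainty quantification in inverse problems via conformal prediction. \emph{ECCV}, 2024.
\bibitem[Wen et~al.(2025)]{Wen25} J.~Wen, R.~Ahmad, and P.~Schniter. Minimax multi-target conformal prediction with applications to imaging inverse problems. \emph{TMLR}, 2025. arXiv:2511.13533.
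\bibitem[Yang and Zhang(2026)]{Yang26} J.~Yang and Y.~Zhang. Conformalized rate-adaptive sensing. arXiv:2607.26887, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

Let $\mathbb P$ be the joint law of the measurements and the target.
Let $\mathbb Q$ be the law under which the measurements have the same distribution but the target is drawn from $P_1$.
Since $I=\KL(\mathbb P\|\mathbb Q)<\infty$, the likelihood ratios $f_b\defn dP_b/dP_1$ exist.
Under $\mathbb Q$, they form a nonnegative martingale for the filtration generated by $(Y^{[b]},Z)$, with $f_1=1$.
Define
\[
g_b\defn\min_{j\le b}f_j\quad\text{and}\quad d\nu\defn g_B\,dP_1 ,
\]
so that $\nu\le P_b$ for every $b$.

We first prove \eqref{eq:env}.
Since $g_b$ equals either $g_{b-1}$ or $f_b$, on the event $\{g_{b-1}>0\}$ we have
\[
\psi(f_b\|g_b)\le\psi(f_b\|g_{b-1})
=\psi(f_b\|f_{b-1})+\psi(f_{b-1}\|g_{b-1})+(f_b-f_{b-1})\log\frac{f_{b-1}}{g_{b-1}} .
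\]
The last term has conditional mean zero under $\mathbb Q$.
On $\{g_{b-1}=0\}$, all of the $\psi$ terms vanish, because a nonnegative martingale stays at zero once it gets there.
Also, $\E_{\mathbb Q}\psi(f_b\|f_{b-1})=\E\KL(P_b\|P_{b-1})$.
Summing over $b$ and using \eqref{eq:chain} gives
\[
\E_{\mathbb Q}\,\psi(f_B\|g_B)\le I .
\]
By the log-sum inequality, $\psi(P_B(A)\|\nu(A))\le\int_A\psi(f_B\|g_B)\,dP_1$.
Since $\psi\ge0$, taking expectations proves \eqref{eq:env}.

Next we prove \eqref{eq:env2}.
Stopping at the first $b$ with $f_b\le t$ shows that $\mathbb P\{g_B\le t\}\le t$.
Let $G\defn\{Z\in A,\ f_B\le M\}$ and $p\defn\mathbb P(G)$. Then
\[
M\,\E\nu(A)\ \ge\ \E_{\mathbb Q}[f_Bg_B1_G]
=\int_0^\infty\mathbb P(G\cap\{g_B>t\})\,dt
\ \ge\ \int_0^p(p-t)\,dt=\frac{p^2}2 ,
\]
which gives \eqref{eq:env2}. \qed

\section{Proofs of Theorems~\ref{thm:one} and \ref{thm:box}}\label{app:alarm}

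We first describe an acquisition in which each measurement is a noisy test of the current region.

\paragraph{The alarm construction.}
Let $Z$ be uniform on $[0,1]^L$, let the first round be uninformative, and fix $\epsilon\in(0,1)$.
Suppose that, as long as no alarm has sounded, the region $\mc C_b$ has a non-random posterior miscoverage $\gamma_b\in(0,1)$.
Choose $a_b$ with $\gamma_b\le a_b\le\min\{1,\gamma_b/\epsilon\}$.
Between rounds $b$ and $b+1$, test $b$ sounds an alarm with probability
\[
\frac{\epsilon a_b}{\gamma_b}\ \text{ if }Z\notin\mc C_b,
\qquad\text{and}\qquad
\frac{\epsilon(1-a_b)}{1-\gamma_b}\ \text{ if }Z\in\mc C_b .
\]
After the first alarm, or after $n$ tests, nothing more is measured.
All posteriors have densities.

Given the past, a test sounds with probability $\epsilon$.
The posterior probability of $\{Z\notin\mc C_b\}$ then becomes $a_b$ after an alarm and $(\gamma_b-\epsilon a_b)/(1-\epsilon)$ after silence.
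Since the test depends on $Z$ only through that event, \eqref{eq:chain} gives
\begin{equation}
I=\sum_{b=1}^n(1-\epsilon)^{b-1}\Big[\epsilon\kl(a_b\|\gamma_b)+(1-\epsilon)\kl\Big(\frac{\gamma_b-\epsilon a_b}{1-\epsilon}\Big\|\gamma_b\Big)\Big].
\label{eq:alarmI}
\end{equation}

We call the tests \emph{strict} if $a_b=\gamma_b/\epsilon$, so that a miss always sounds the alarm.
In this case, silence leaves a uniform posterior on the intersection of $\mc C_b$ with the previous support.
The bracket in \eqref{eq:alarmI} equals
\[
\gamma_b\log\frac1\epsilon+(\epsilon-\gamma_b)\log(1-a_b)+(1-\gamma_b)\log\frac1{1-\gamma_b}\ \le\ \gamma_b\log\frac e\epsilon .
\]
Also, the events $\{\text{no alarm before round }b,\ Z\notin\mc C_b\}$ for $b\le n+1$ are disjoint.
Thus strict tests obey
\begin{equation}
\aj\ge\sum_{b=1}^{n+1}(1-\epsilon)^{b-1}\gamma_b
\quad\text{and}\quad
I\le\log\frac e\epsilon\,\sum_{b=1}^{n}(1-\epsilon)^{b-1}\gamma_b .
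\label{eq:strict}
\end{equation}

Finally, under a uniform posterior on a rectangle, the product of $L$ equal-tailed intervals has miscoverage $\gamma=1-(1-\beta)^L$.
Since $(1-\beta)^L\le1/(1+L\beta)$,
\begin{equation}
\gamma\le1/2\quad\Longrightarrow\quad L\beta\le2\gamma .
\label{eq:gamma}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Inequality \eqref{eq:main} was proved in Section~\ref{sec:one}.
Applying it at $\hat\beta\le\alpha$ gives $\kl(\alpha\|\hat\beta)\le I_0$, so $\hat\beta\ge\beta_0$.
This settles the case $I_0=0$, where $\beta_0=\alpha$.

Now let $I_0>0$, fix any $\beta\in(\beta_0,\alpha]$, and choose $a\in(\alpha,1)$ with $\kl(a\|\beta)<I_0$.
Run the alarm construction with $\gamma_b=\beta$, $a_b=a$, and $\epsilon<\beta/a$.
The second divergence in \eqref{eq:alarmI} is $O(\epsilon^2)$, so $I\le\kl(a\|\beta)+O(\epsilon)$ uniformly in $n$.
Fix $\epsilon$ small enough that $I\le I_0$.

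The events $\{\text{the first alarm is at test }b,\ Z\notin\mc C_b\}$ are disjoint and have probabilities $(1-\epsilon)^{b-1}\epsilon a$.
Hence $\aj(\beta)\ge a(1-(1-\epsilon)^n)$, which exceeds $\alpha$ for large $n$.
For this acquisition, $\hat\beta<\beta$.
Letting $\beta\downarrow\beta_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
We may assume $I<\infty$.
By \eqref{eq:env} and joint convexity, $\psi(\aj(\beta)\|\E\nu(A))\le I$.
Since $\psi(x\|\cdot)$ is decreasing on $[0,x]$, \eqref{eq:nubox} gives \eqref{eq:box}.

At $\beta=\hat\beta$, this says that either $L\hat\beta\ge\alpha$ or $\alpha\log(\alpha/(eL\hat\beta))\le I_0$.
In both cases $\hat\beta\ge\alpha e^{-I_0/\alpha}/(eL)$.
The union bound gives $\hat\beta\ge\alpha/(BL)$.
Together, these prove the first inequality in \eqref{eq:beff}.

For the second inequality, set $\beta\defn4e\alpha/(L\Beff)$, which we may assume is less than $1$.
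Let $\gamma\defn1-(1-\beta)^L$.
It suffices to find an acquisition with $I\le I_0$ and $\aj(\beta)>\alpha$.
If $\gamma>\alpha$, then a uniform target with uninformative rounds will do.

Otherwise, \eqref{eq:gamma} gives $\gamma\ge2e\alpha/\Beff$.
Use strict tests with $\gamma_b=\gamma$ and $\epsilon=\gamma/(2\alpha)\in[e/\Beff,1/2]$, so that $a_b=2\alpha\le1$.
Let $n\ge0$ be the least integer with $(1-\epsilon)^{n+1}<1/2$.
Since $\epsilon B\ge e$, we have $n+1\le B$.
By \eqref{eq:strict},
\[
\aj(\beta)\ge2\alpha\big(1-(1-\epsilon)^{n+1}\big)>\alpha
\quad\text{and}\quad
I\le2\alpha\big(1-(1-\epsilon)^n\big)\log\frac e\epsilon\le\alpha\log\Beff\le I_0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:stop}}\label{app:stop}

\paragraph{Part (a).}
We may assume $I<\infty$, and $\as>0$ because $\aj\le B\as$.
Let $\xi\defn\max_bP_b(\mc C_b^c)$.
Stopping at the first $b$ with $P_b(\mc C_b^c)\ge t$, or at $B$ if there is none, shows that
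\[
\Pr\{\xi\ge t\}\le\as/t .
\]
The set $A\defn\cup_b\mc C_b^c$ is a union of at most $s$ of the sets $\mc C_b^c$, so the measure in Lemma~\ref{lem:env} obeys $\nu(A)\le s\xi$.

Fix $u\in(0,1]$ and define
\[
\kappa\defn\frac u{s\,\as},\qquad R\defn\kappa s\xi,\qquad k\defn\max\Big\{1,\frac{\kappa}{\max\{1,R\}}\Big\},
\]
so that $\Pr\{R\ge y\}\le u/y$.
Since $\psi(x\|ky)\ge0$, we have $\psi(x\|y)\ge x\log k-(k-1)y$.
Using $P_B(A)\le1$ and $0\le k-1\le\kappa/\max\{1,R\}$, we obtain
\[
\psi\big(P_B(A)\|\nu(A)\big)\ \ge\ P_B(A)\log\kappa-\log\max\{1,R\}-\min\{1,R\}.
\]
Furthermore,
\[
\E\big[\log\max\{1,R\}+\min\{1,R\}\big]
\le\int_0^\infty\min\{1,1/y\}\min\{1,u/y\}\,dy=u\log\frac{e^2}u .
\]
Hence \eqref{eq:env} gives $\alpha\log\kappa\le I+u\log(e^2/u)$.

Now choose $u=\alpha/\ell$ with $\ell\defn\log(e^2/\alpha)$. Then
\[
u\log\frac{e^2}u=\alpha\Big(1+\frac{\log\ell}\ell\Big)\le\alpha(1+1/e)\le\alpha\log4 .
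\]
So $\kappa\le4e^{I/\alpha}$, which is \eqref{eq:stop}.

\paragraph{Part (b).}
Set
\[
\epsilon\defn e^{1-I_0/\alpha}\le\frac1e,\qquad
m\defn\Big\lceil\frac{\log(1/\alpha)}{2\epsilon}\Big\rceil,\qquad
\gamma_b\defn\frac\alpha m(1-\epsilon)^{-(b-1)}\quad\text{for }b\le m .
\]
Since $m\epsilon\ge1$ and $-\log(1-\epsilon)\le2\epsilon$, we have $\gamma_b\le\alpha\epsilon\,e^{2\epsilon(m-1)}\le\epsilon$.
We may therefore run $m$ rounds with $m-1$ strict tests.
Before an alarm, report the product of equal-tailed intervals, at a common level, that has miscoverage $\gamma_b$.
After an alarm, report $\Real^L$.
The first relation in \eqref{eq:strict} is then an equality, so $\aj=\alpha$.
The second gives $I\le\alpha\log(e/\epsilon)=I_0$.

Next, replace each round by $2L$ rounds that use the same measurements and report, one at a time, the half-spaces whose intersection is the rectangle.
This changes neither $\aj$ nor $I$.
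By \eqref{eq:gamma}, each region that replaces round $b$ has posterior miscoverage at most $\alpha N_b/(mL)$, where
\[
N_b\defn(1-\epsilon)^{-(b-1)}\,1\{\text{no alarm before round }b\}.
\]
Since $N_b$ is a martingale with mean one, optional stopping gives
\[
\as\le\frac{\alpha}{mL}\le\frac{4e\,\alpha e^{-I_0/\alpha}}{s\log(1/\alpha)} .
\]
The claim follows from $\log(e^2/\alpha)\le2\log(1/\alpha)$ and $8e<22$.

\paragraph{Part (c).}
Infinite breadth gives arbitrarily large collections $\mc C_1,\dots,\mc C_B$ whose intersection grows if any one member is removed.
For each $b$, choose a point $z_b$ that lies in every member except $\mc C_b$.
Let $Z$ be uniform on these points and let all rounds be uninformative.
Then $I=0$, $\as=1/B$, and $\aj=1$. \qed

\section{Proof of Theorem~\ref{thm:lc}}\label{app:lc}

We first recall some standard facts.
\begin{itemize}
\item Marginals of log-concave densities are log-concave \citep{Prekopa73}, and log-concave densities have exponentially decaying tails.
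\item A log-concave density on $\Real$ with standard deviation $\sigma$ is bounded by $1/\sigma$ \citep[Lemma~5.5]{Lovasz07}.
\item Any density on $\Real$ with standard deviation $\sigma$ has entropy at most $\log(\sqrt{2\pi e}\,\sigma)$ and supremum at least $1/(\sqrt{12}\,\sigma)$.
\end{itemize}
It follows that, if $p$ and $p'$ are log-concave with standard deviations $\sigma$ and $\sigma'\le\sigma/16$, then
\begin{equation}
\KL(p'\|p)\ge\log\sigma-\log(\sqrt{2\pi e}\,\sigma')\ge1 .
\label{eq:epochcost}
\end{equation}

We will divide the acquisition into epochs of comparable precision, as in the stitching arguments of \citet{Howard21}.
The next two lemmas handle a single epoch.

\begin{lemma}\label{lem:local}
If $g$ is a log-concave density on $\Real$ that is bounded by $1/d$, then $d\,g(z)\le2e\int_{z-d}^{z+d}g$ for all $z$.
\end{lemma}

\begin{proof}
We may take $g$ upper semicontinuous, with maximum $m\le1/d$.
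Let $w(t)$ be the length of the interval $\{g\ge me^{-t}\}$.
Log-concavity gives $w(t)\le\max\{1,t\}\,w(1)$, so
\[
1=\int_0^\infty me^{-t}w(t)\,dt\le(1+1/e)\,m\,w(1),
\]
and thus $w(1)\ge d/2$.
The interval $\{g\ge g(z)/e\}$ contains $z$ and has length at least $w(1)$.
Its intersection with $[z-d,z+d]$ therefore has length at least $d/2$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Consider an acquisition with continuous posterior CDFs and $0<\sigma_1<\infty$.
Suppose that $P_B$ has a log-concave density and that $\sigma_B\ge\sigma_1/256$.
Then the joint miscoverage, conditional on $\mc F_1$, is at most $C\sqrt\beta$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
We condition on $\mc F_1$ throughout, and by symmetry we treat only the upper endpoints $q_b$.
Let $Q\defn\min_bq_b$.
For fixed $z$, stopping at the first $b$ with $q_b\le z$ shows that
\begin{equation}
\Pr\{Q\le z<Z\}\le\beta .
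\label{eq:cross}
\end{equation}
Let $\mu\defn\E Z$ and $d\defn\sigma_1/256$, and let $g\le1/d$ be the density of $P_B$.
For $j\in\mathbb Z$, define
\[
D_j\defn[\mu+jd,\ \mu+(j+1)d),\qquad \pi_j\defn P_1(D_j),\qquad
p_j\defn P_B(D_j\cap(Q,\infty)),\qquad m_j\defn\sup_{D_j}g .
\]

Suppose $p_j>0$.
The interval $D_j\cap(Q,\infty)$ has length at least $p_j/m_j$.
At distance $t$ from its left end, the survival function of $P_B$ is at least $p_j-m_jt$.
Hence
\[
\int_{D_j}1\{Q\le z\}\,P_B((z,\infty))\,dz\ \ge\ \frac{p_j^2}{2m_j}.
\]
Taking expectations and using \eqref{eq:cross} gives $\E[p_j^2/m_j]\le2\beta d$, with $0/0=0$.
Also, Lemma~\ref{lem:local} gives $d\,\E m_j\le2e(\pi_{j-1}+\pi_j+\pi_{j+1})$.
By the Cauchy--Schwarz inequality,
\[
\Pr\{Z>Q\}=\sum_j\E p_j\le\sum_j\sqrt{2\beta d\,\E m_j}\le6\sqrt{e\beta}\,\sum_j\sqrt{\pi_j}.
\]
Finally, $|j|\le1+|z-\mu|/d$ on $D_j$, so $\sum_jj^2\pi_j\le257^2$.
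Thus
\[
\Big(\sum_j\sqrt{\pi_j}\Big)^2\le\sum_j(1+j^2)\pi_j\,\sum_j\frac1{1+j^2}
\]
is bounded by an absolute constant.
\end{proof}

\paragraph{Upper bound under (G).}
The case $B=1$ is trivial, so let $B\ge2$.
Set $\tau_0=1$.
Let $\tau_{j+1}$ be the first time after $\tau_j$ at which the standard deviation is at most $\sigma_{\tau_j}/16$, or $B$ if there is none.
By (G), $\sigma_{\tau_{j+1}}\ge\sigma_{\tau_j}/256$.

Apply Lemma~\ref{lem:epoch} to the posteriors at the stopping times $\min\{\max\{b,\tau_j\},\tau_{j+1}\}$ for $b=1,\dots,B$.
It shows that, given $\mc F_{\tau_j}$, a miss in some round of $[\tau_j,\tau_{j+1}]$ has probability at most $C\sqrt\beta$.
The epochs with $\tau_j<B$ cover all rounds, so
\[
\aj(\beta)\le C\sqrt\beta\,\sum_{j\ge0}\Pr\{\tau_j<B\}.
\]
If $\tau_{j+1}<B$, then $\KL(P_{\tau_{j+1}}\|P_{\tau_j})\ge1$ by \eqref{eq:epochcost}.
The chain rule along the stopping times therefore gives
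\[
\sum_{j\ge0}\Pr\{\tau_j<B\}\le1+\sum_{j\ge0}\E\KL(P_{\tau_{j+1}}\|P_{\tau_j})\le1+I ,
\]
which proves \eqref{eq:lc}.

\paragraph{Upper bound under (N).}
We interpolate between rounds, as in the stochastic localization of \citet{Eldan13}.
Write $W_b=W_b(1)$ for independent standard Brownian motions $W_b(\cdot)$.
At time $t=b-1+r$ with $r\in(0,1]$, additionally reveal $\eta_b(r)\defn rH_bX+W_b(r)$.
The posterior of $X$ at time $t$ is proportional to the prior times $\exp(\theta_t^\top x-\frac12x^\top\Gamma_tx)$, where
\[
\theta_t\defn\sum_{i<b}H_i^\top\eta_i(1)+H_b^\top\eta_b(r)
\quad\text{and}\quad
\Gamma_t\defn\sum_{i<b}H_i^\top H_i+rH_b^\top H_b .
\]
So the posterior $P_t$ of $Z$ is log-concave, and it agrees with the original posterior at integer times.

The paths of $\theta_t$ and $\Gamma_t$ are continuous, $\theta_t$ lies in the range of $\Gamma_t$, and $\Gamma_{t'}\succeq\Gamma_t/2$ for $t'$ near $t$.
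For such $t'$, the exponential weight is thus at most a constant times $e^{\|\theta_{t'}-\theta_t\|\|x\|}$.
By dominated convergence, $\sigma_t$ is continuous and positive on $[1,B]$, and $P_t(D)$ is a continuous bounded martingale for each Borel set $D$.
In particular, $P_\tau$ is the posterior at any stopping time $\tau\in[1,B]$.

Now define the $\tau_j$ as before, but in continuous time.
Continuity gives $\sigma_{\tau_{j+1}}\ge\sigma_{\tau_j}/16$ and ensures that $\tau_j=B$ for all large $j$.
The rest of the argument for (G) applies unchanged.

\paragraph{Lower bound.}
We use a random binary search in which each answer is announced before the question.
The acquisition consists of $n\defn\lfloor I_0\rfloor$ cycles.
At the start of a cycle, the posterior is uniform on an interval, which we rescale to $[0,1]$.
Set $r\defn\sqrt\beta/4$, and draw $U$ uniformly from $[1/4,3/4]$, independently of $Z$ and the past.
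The cycle has three steps.
\begin{enumerate}
\item Reveal whether $Z<U$.
\item If $Z<U$, reveal in successive rounds whether $U\le w$, as $w$ descends from $3/4$ to $1/2$ along a grid of spacing at most $r/2$. If $Z\ge U$, these rounds are uninformative.
\item Reveal $U$. The posterior is now uniform on $[0,U]$ or $[U,1]$.
\end{enumerate}

Every posterior density in the cycle is uniform or trapezoidal, and hence log-concave.
Each is supported in $[0,1]$ and is a mixture of uniform densities of height at most $4$.
Its standard deviation therefore lies in $[1/(4\sqrt{12}),1/2]$, so (G) holds.
A cycle reveals only the independent variable $U$ and one bit, so $I\le n\log2\le I_0$.

When all that is known in the cycle is $Z<U\le w$, with $w\ge1/2$, the posterior mass above $w-r$ is
\[
\frac{r^2}{w^2-1/16}\le\frac{16r^2}3<\frac\beta2 .
\]
So the equal-tailed interval excludes every value above $w-r$.
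Consider the event
\[
G_i\defn\{U\ge1/2,\ U-r/2<Z<U\}\quad\text{in cycle }i .
\]
On $G_i$, the least grid point $w\ge U$ satisfies $Z>w-r$, so a miss occurs.

We have $\Pr(G_i)=p\defn r/4$.
Conditional on $Z$ and all earlier cycles, $G_i$ has probability at most $r=4p$, because $U$ has density $2$.
Hence the number $J$ of these events that occur obeys $\E J=np$ and $\E J^2\le np+4n^2p^2$.
By the Cauchy--Schwarz inequality,
\[
\aj(\beta)\ge\Pr\{J>0\}\ge\frac{np}{1+4np}\ge\frac15\min\{1,np\}.
\]
Since $n\ge(1+I_0)/3$ and $p=\sqrt\beta/16$, the proof is complete. \qed

\end{document}
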